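# LOCAL OPTIMA OVER SPACES OF VECTOR VALUED ANALYTIC FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A continuous best analytic approximation to a continuous function on the circle $\mathbf T$ can be recognized from its error. Unless the error is zero, it has constant modulus and negative winding number. Helton [9] showed that a test of the same kind recognizes the local optima of nonlinear problems with one unknown function.

This paper treats $N$ unknown functions, with no convexity assumed. Its first aim is a test for local optimality in the supremum norm which contains Helton's. Its second is to find out how far such a test can go.

Let $\mathfrak A$ be the disk algebra. Let $\Gamma(z,w)$ be a real function on $\mathbf T\times\mathbf C^N$ which is continuous together with its first and second derivatives in $\operatorname{Re}w,\operatorname{Im}w$. The problem is

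$$\text{(OPT)}\qquad \text{minimize }\ \gamma(f)=\max_{z\in\mathbf T}\Gamma(z,f(z))\ \text{ over } f\in\mathfrak A^N .$$

We call $f_0$ a *local optimum* if $\gamma(f)\ge\gamma(f_0)$ whenever $\|f-f_0\|_\infty$ is small, and a *strict* one if equality then forces $f=f_0$. It *flattens* $\Gamma$ if $\Gamma(z,f_0(z))$ is constant. Write $x\cdot y=\sum x_jy_j$ and expand

$$\Gamma(z,f_0(z)+w)=\Gamma(z,f_0(z))+2\operatorname{Re}a(z)\cdot w+q(w)+o(|w|^2). \tag{1.1}$$

Here $a=\Gamma_w(\cdot,f_0)$ and $q=L+\operatorname{Re}B$, where

$$L(w)=\sum\Gamma_{w_j\bar w_l}w_j\bar w_l,\qquad B(w)=\sum\Gamma_{w_jw_l}w_jw_l,$$

with derivatives taken at $(z,f_0(z))$. As in [9], **we always assume that the vector $a$ never vanishes**. The *Levi form* at $z$ is the restriction of $L$ to the hyperplane $a(z)\cdot w=0$; conditions on it are meant for every $z$. Integrals are over $\mathbf T$ with normalized Lebesgue measure, and smooth means $C^\infty$.

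Theorem 1.1 of [9] states that for $N=1$ the function $f_0$ is a strict local optimum exactly when it flattens $\Gamma$ and $a$ has positive winding number. To extend it, say that $a$ has *index* $k$ if

$$a=\varphi G,\qquad \varphi=z^ke^{u+iv},$$

where $u,v$ are real and continuous and $G\in\mathfrak A^N$ has no zero on the closed disk. For $N=1$ the index is the winding number. For $N>1$ it need not exist.

Suppose $k\ge1$. Let $\lambda_0$ be the multiple of $e^{-u-\tilde v}$ with integral 1, where $\tilde v$ is the harmonic conjugate of $v$. Put

$$\Lambda=\Big\{p\lambda_0:\ p\ge0\text{ is a trigonometric polynomial of degree}<k,\ \int p\lambda_0=1\Big\},$$

$$\mathcal N=\{h\in\mathfrak A^N:a\cdot h=0\},\qquad \|h\|^2=\int|h|^2\lambda_0,$$

$$Q(h)=\max_{\lambda\in\Lambda}\int q(h)\lambda,\qquad \mu=\inf_{0\ne h\in\mathcal N}\frac{Q(h)}{\|h\|^2}.$$

THEOREM 1.1. ($N\ge1$). *If $f_0\in\mathfrak A^N$ is a local optimum for which $a$ never vanishes, then*

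(1) *$f_0$ flattens $\Gamma$;*

(2) *$a$ has an index $k\ge1$;*

(3) $\mu\ge0$.

*Conversely, whenever* (1) *and* (2) *hold,*

$$\liminf_{0<\|h\|_\infty\to0}\frac{\gamma(f_0+h)-\gamma(f_0)}{\|h\|^2}=\mu . \tag{1.2}$$

*In particular* (1), (2) *and $\mu>0$ make $f_0$ a strict local optimum.*

For $N=1$ we have $\mathcal N=0$ and $\mu=+\infty$, which gives Helton's theorem. If $k=1$ and the Levi form is positive definite, then $\mu$ has the sign of $1-\sigma$, where

$$\sigma=\sup\Big\{\Big|\int B(h)\lambda_0\Big|:\ h\in\mathcal N,\ \int L(h)\lambda_0\le1\Big\}$$

is the norm of a Hankel form.

The next theorem also decides the borderline case $\mu=0$. Under its hypotheses and (1)–(3), the set $K=\{h\in\mathcal N:Q(h)=0\}$ is a finite dimensional real space. In §3 we construct a smooth function $\Phi$ near $0$ in $K$. Its value $\Phi(\xi)$ is the minimum of $\gamma(f)$ over the $f$ near $f_0$ for which $f-f_0$ has component $\xi$ in $K$.

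THEOREM 1.2. *Let $\Gamma$ be smooth and $f_0\in\mathfrak A^N$. Suppose that $a$ never vanishes, that the Levi form is nonsingular, and that $a$ does not have index $2$ or more. Then $f_0$ is a strict local optimum if and only if* (1), (2), (3) *hold and*

(4) *$\Phi$ has a strict local minimum at $0$.*

*The same is true with "strict" deleted in both places.*

In [9, §2] Helton conjectured that for generic $\Gamma$ the winding number at an optimum is 1. We prove a version of this for every $N$, and show that generically (4) is not needed. Give the real space $C^\infty(\mathbf T\times\mathbf C^N)$ its usual Fréchet topology.

THEOREM 1.3. *The following holds for all $\Gamma$ in a dense $G_\delta$ subset of $C^\infty(\mathbf T\times\mathbf C^N)$. Let $f_0\in\mathfrak A^N$ have nonvanishing $a$, and suppose that $f_0$ is smooth or that the Levi form is nonsingular. Then these are equivalent:*

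(i) *$f_0$ is a local optimum;*

(ii) *$f_0$ is a strict local optimum;*

(iii) *$f_0$ flattens $\Gamma$, $a$ has index $1$, the Levi form is positive definite, and $\sigma<1$.*

We do not claim that a continuous optimum exists. For smooth $\Gamma$, the only case left undecided is $\mu=0$ with index at least 2 or with a singular Levi form. Section 5 shows that both are real obstacles. At index 2 a strict optimum for the $C^4$ norm need not be a local optimum. With singular Levi forms allowed, no algorithm decides strict local optimality for all $N$ and all polynomial $\Gamma$.

The closest earlier work is that of Helton and Merino [12]. For every $N$ they obtained the necessity of flatness (see also [10]) and of a gradient alignment condition equivalent to (2). They also gave second order conditions for optimality along each ray from $f_0$. So the first order conditions above are not new. Optimality along rays is, however, weaker than local optimality. For

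$$\Gamma=2\operatorname{Re}zw_1+|w_2|^2+2\operatorname{Re}\,[(1+z)w_2^2]$$

we have $\gamma(th)>0=\gamma(0)$ for each $h\neq0$ and small $t>0$; if $h_1=0$, look near $z=-1$. Yet $\gamma(t^2,it)=-t^2$. Here $\sigma=2$. The example also shows that the first order test of [9, Theorem 2.4] is not sufficient when $N>1$.

Helton and Marshall [11] studied global optima, and for $N>1$ Vityaev [18] and Whittlesey [20], [21] did so under strict hypoconvexity. That is the pointwise condition $|B|<L$ on the hyperplanes $a\cdot w=0$, and it forces $\mu>0$. Stability of the winding number for $N=1$ was studied by Merino [15]. For the related extremal problem of the Kobayashi metric, Pang [17] developed a second variation test, and a borderline example is analyzed in [17] and [1]. What the present paper adds is the exact formula (1.2) for data merely continuous in $z$, the decision of the borderline case, the generic theorem for $N>1$, and the two obstacles.

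## 2. A SECOND ORDER TEST

The proof of Theorem 1.1 measures neighborhoods in one norm and growth in a weaker one, a familiar device in optimal control [3]. We first prepare three lemmas. Standard facts on Hardy spaces are in [7]. In particular, by Zygmund's theorem, if $v$ is real and continuous then $\omega=e^{iv-\tilde v}$ and $1/\omega$ are outer functions in $H^p$ for every $p<\infty$.

If $G\in\mathfrak A^N$ has no zero on the closed disk, then $G\cdot e=1$ for some $e\in\mathfrak A^N$. Hence the factor $\varphi$ in $a=\varphi G$ is unique up to an invertible element $\exp g$ of $\mathfrak A$. Such a change preserves $k$ and adds a constant to $u+\tilde v$. So $k$ and $\lambda_0$ depend only on $a$. Note that

$$\lambda_0\varphi=c\,z^k\omega,\qquad c>0. \tag{2.1}$$

Call $\lambda\ge0$ a *multiplier* if $\int\lambda=1$ and the entries of $\lambda a$ lie in $zH^1$. A multiplier is positive almost everywhere, since a nonzero $H^1$ function cannot vanish on a set of positive measure.

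LEMMA 2.1. *Let $r$ be real and continuous, and let $d=\inf_{g\in\mathfrak A^N}\max_{\mathbf T}(r+2\operatorname{Re}a\cdot g)$. Every multiplier satisfies $\int r\lambda\le d$. If $d>-\infty$, some multiplier gives equality.*

*Proof.* The first claim holds because $\int(a\cdot g)\lambda=0$. Let $d$ be finite. The affine set of functions $r-d+2\operatorname{Re}a\cdot g$ misses the open cone of strictly negative continuous functions. By the Hahn–Banach theorem some probability measure $\nu$ is nonnegative on that set. Thus $\int r\,d\nu\ge d$ and $\int a\cdot g\,d\nu=0$ for all $g$. By the F. and M. Riesz theorem each $a_j\,d\nu$ has a density in $zH^1$. As $a$ never vanishes, $\nu$ has a density, and this is the required multiplier. Q.E.D.

LEMMA 2.2. *A multiplier exists if and only if $a$ has an index $k\ge1$. In that case the set of multipliers is $\Lambda$.*

*Proof.* We use the argument of Neuwirth and Newman [16]. Suppose $0\neq F\in H^{1/2}$ and $\bar z^nF\ge0$. Write $F=bg^2$ with $b$ inner and $g\in H^1$ outer. Then $bg=z^n\bar g$, so $n\ge0$ and $g$ is a polynomial of degree at most $n$. Thus $\bar z^nF=|g|^2$ is a trigonometric polynomial of degree at most $n$.

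Let $\lambda$ be a multiplier. Approximating $\bar a/|a|^2$ by trigonometric polynomials, we find a polynomial vector $p$ such that $\psi=a\cdot p$ never vanishes on $\mathbf T$. Write $\psi=z^ne^{u_1+iv_1}$. The preceding paragraph shows that $\lambda\psi\,e^{\tilde v_1-iv_1}$ is a polynomial. Hence $\lambda\psi=bF_1$, with $b$ a finite Blaschke product and $F_1$ outer.

The function $ba/\psi=\lambda a/F_1$ is in the Smirnov class and is continuous on $\mathbf T$, so it is in $\mathfrak A^N$. It has no zero on $\mathbf T$. Dividing out the finitely many common zeros of its entries gives $a=\varphi G$, so $a$ has an index $k$.

Now $\lambda\varphi=\lambda a\cdot e\in zH^1$, and (2.1) gives $z^{k-1}\lambda/\lambda_0\in H^{1/2}$. By the first paragraph $k\ge1$ and $\lambda\in\Lambda$. Conversely, (2.1) shows that every element of $\Lambda$ is a multiplier. Q.E.D.

The set $\Lambda$ is compact and finite dimensional, and its elements satisfy $\lambda\le C\lambda_0$.

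LEMMA 2.3. *Let $a=\varphi G$ as above. There is a polynomial vector $p$ with $G\cdot p$ invertible in $\mathfrak A$. There is a matrix $U$, invertible over $\mathfrak A$, with $a\cdot Uw=\varphi w_1$. If $G$ is smooth, so is $U$.*

*Proof.* Approximate $e$ by a polynomial vector and divide by the greatest common divisor of its entries. This gives $p$. Since $\mathbf C[z]$ is a principal ideal domain, $p$ is the first column of an invertible polynomial matrix $(p,p_2,\dots,p_N)$. Take $e_1=p/(G\cdot p)$ as the first column of $U$, and $p_j-(G\cdot p_j)e_1$ as the others. Q.E.D.

*Proof of Theorem* 1.1. Let $f_0$ be a local optimum and put $r=\Gamma(\cdot,f_0)-\gamma(f_0)\le0$. If $r+2\operatorname{Re}a\cdot g\le-\varepsilon<0$, then $r+2t\operatorname{Re}a\cdot g\le-\varepsilon t$ for $0<t<1$. This would give $\gamma(f_0+tg)<\gamma(f_0)$ for small $t$. So $d\ge0$ in Lemma 2.1, and some multiplier has $\int r\lambda\ge0$. Hence $r=0$, which is (1), and Lemma 2.2 gives (2). Condition (3) will follow from (1.2).

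Assume (1) and (2). For $0\ne h\in\mathcal N$ and $g\in\mathfrak A^N$, (1.1) gives

$$\gamma(f_0+th+t^2g)-\gamma(f_0)=t^2\max_{\mathbf T}\big(q(h)+2\operatorname{Re}a\cdot g\big)+o(t^2).$$

By Lemmas 2.1 and 2.2 the infimum over $g$ of this maximum is $Q(h)$. So the left side of (1.2) is at most $\mu$.

For the reverse inequality fix $M>0$, and let $h\ne0$ run through a sequence with

$$\|h\|_\infty\to0,\qquad \delta:=\gamma(f_0+h)-\gamma(f_0)\le M\|h\|^2 .$$

It suffices to show that $\liminf\delta/\|h\|^2\ge\mu$ along every such sequence. Put $y=a\cdot h$. By (1.1), $2\operatorname{Re}y\le M\|h\|^2+C|h|^2$. Since $\int y\lambda_0=0$, it follows that

$$\int|\operatorname{Re}y|\,\lambda_0\le C\|h\|^2. \tag{2.2}$$

We pass from $\operatorname{Re}y$ to $y$ as in the Helson–Szegö theorem. Multiplying $\varphi$ by the exponential of a polynomial, we may assume $|v|\le\pi/3$. The function

$$e^{-u-iv}y^2\lambda_0=c\,z^{2k}\omega\,(G\cdot h)^2$$

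has integral zero. Substitute $y^2=2y\operatorname{Re}y-|y|^2$, take real parts, and use (2.2):

$$\int e^{-u}\cos v\,|y|^2\lambda_0\le2\int e^{-u}|y|\,|\operatorname{Re}y|\,\lambda_0\le C\|h\|_\infty\|h\|^2 .$$

Thus $\|y\|=o(\|h\|)$. The function $h^*=h-(G\cdot h)e$ lies in $\mathcal N$ and satisfies $\|h-h^*\|=o(\|h\|)$. If $N=1$ this is impossible, so no such sequence exists. Otherwise integrate (1.1) against $\lambda\in\Lambda$. Uniformly in $\lambda$,

$$\delta\ge\int q(h)\lambda+o(\|h\|^2)=\int q(h^*)\lambda+o(\|h\|^2).$$

Maximizing over $\lambda$ gives $\delta\ge\mu\|h\|^2+o(\|h\|^2)$. Q.E.D.

PROPOSITION 2.4. *Assume* (2). *If $\mu\ge0$ the Levi form is positive semidefinite, and if $\mu>0$ it is positive definite. If it is positive definite and $k=1$, then $\mu$ has the sign of $1-\sigma$.*

*Proof.* We may assume $N>1$. Fix $x\ne0$ in $\mathbf C^N$ with $x_1=0$, and take $h=z^ngUx\in\mathcal N$ with $g$ a polynomial. As $n\to\infty$, $\int B(h)\lambda\to0$ uniformly on $\Lambda$, by the Riemann–Lebesgue lemma. Every continuous $\rho\ge0$ is a uniform limit of functions $|g|^2$. Hence

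$$\max_{\lambda\in\Lambda}\int\rho\,L(Ux)\lambda\ \ge\ \mu\int\rho\,|Ux|^2\lambda_0 .$$

Let $\rho$ be supported in a small arc about $z_0$. If $\mu\ge0$, this inequality excludes $L(Ux)<0$ at $z_0$. If $\mu>0$, it also excludes $L(Ux)=0$ there, because $\lambda\le C\lambda_0$.

For the last claim, replacing $h$ by $e^{i\theta}h$ shows that the infimum of $Q(h)/\int L(h)\lambda_0$ is $1-\sigma$. The denominator is comparable to $\|h\|^2$ on $\mathcal N$. Q.E.D.

## 3. THE BORDERLINE CASE

From now on $\Gamma$ is smooth. The first lemma follows the method of Webster [19] and Lempert [14], which was used for (OPT) in [20]. It rests on a theorem of Chirka [4]: *an analytic disk which is continuous up to $\mathbf T$, and maps $\mathbf T$ into a smooth totally real submanifold of $\mathbf C^n$, is smooth up to $\mathbf T$.*

LEMMA 3.1. *If* (1) *and* (2) *hold and the Levi form is nonsingular, then $f_0$ is smooth.*

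*Proof.* With $p$ from Lemma 2.3 we may take $\varphi=a\cdot p$ and $G=a/(a\cdot p)$. The disk $(z,f_0,G)$ then has its boundary in the manifold

$$\{(z,w,\Gamma_w/(\Gamma_w\cdot p)):\ |z|=1,\ \Gamma(z,w)=\gamma(f_0),\ \Gamma_w\cdot p\ne0\}.$$

Suppose a vector and its multiple by $i$ are both tangent to this manifold. Its $z$ component is zero, and its $w$ component $x$ satisfies $\Gamma_w\cdot x=0$. Moreover $\sum_l\bar x_l\,\partial/\partial\bar w_l$ annihilates $\Gamma_w/(\Gamma_w\cdot p)$. This means that the vector $(\sum_l\Gamma_{w_j\bar w_l}\bar x_l)_j$ is proportional to $\Gamma_w$, so $x$ is in the kernel of the Levi form. Near the boundary of the disk this forces $x=0$. The manifold is therefore totally real there, and Chirka's theorem applies. Q.E.D.

Whenever $f_0$ is smooth and satisfies (1) and (2), the choice $\varphi=a\cdot p$ makes $G$, $U$, $\lambda_0$ and $\omega$ smooth. Divide the first column of $U$ by the function $c\omega$ of (2.1), and replace $\Gamma$ by $\Gamma(z,f_0(z)+U(z)w)-\gamma(f_0)$. This gives the *normal form*

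$$f_0=0,\qquad\Gamma(z,0)=0,\qquad\lambda_0a=(z^k,0,\dots,0). \tag{3.1}$$

Norms change to equivalent ones, so optimality and the sign of $\mu$ are preserved. Also $\|\cdot\|$ is equivalent to the unweighted norm $\|\cdot\|_2$. We write $h=(h_1,h')$ and identify $h'$ with $(0,h')$.

For the rest of this section assume (3.1) with $k=1$ and a positive definite Levi form. Fix an integer $s\ge1$. Let $W_+$ and $W_{\mathbf R}$ be the analytic and the real functions in the Sobolev algebra $W^{s,2}(\mathbf T)$, and let $P$ be the projection of $L^2$ onto $H^2$. On $X=W_+^N\times W_{\mathbf R}\times\mathbf R$ define the smooth map

$$\mathcal F(f,\lambda,t)=\Big(P\big(\lambda\Gamma_{\bar w}(\cdot,f)\big),\ \ \Gamma(\cdot,f)-t,\ \ \int\lambda-1\Big)\in X .$$

For positive $\lambda$, the equation $\mathcal F=0$ says that $f$ flattens $\Gamma$ at level $t$ and has the multiplier $\lambda$. Equations of this kind, and their analysis by Toeplitz and Hankel operators, come from the numerical work [13], [6]. One solution is $x_0=(0,\lambda_0,0)$.

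Give $L^2$ the real inner product $\langle g,h\rangle=\operatorname{Re}\int\bar g\cdot h$. On $(H^2)^{N-1}$ define the real linear operator

$$(Jh')_j=P\Big(\lambda_0\sum_{l\ge2}\big(\Gamma_{\bar w_jw_l}h_l+\Gamma_{\bar w_j\bar w_l}\bar h_l\big)\Big),\qquad j\ge2,$$

with derivatives taken at $(z,0)$. It is selfadjoint, and $\langle Jh',h'\rangle=\int q(h')\lambda_0$.

LEMMA 3.2. *The operator $J$ is Fredholm of index zero on $(H^2)^{N-1}$ and on $W_+^{N-1}$, and its kernel $K$ consists of smooth functions. Let $\Pi$ be the orthogonal projection onto $K$. The map*

$$(f,\lambda,t,\kappa)\mapsto\big(\mathcal F(f,\lambda,t)-(\kappa,0,0),\ \Pi f\big) \tag{3.2}$$

*of $X\times K$ into itself has an invertible derivative at $(x_0,0)$.*

*Proof.* A Hankel operator with smooth symbol maps $H^2$ boundedly into every Sobolev space. So $J$ is a Toeplitz operator with smooth positive definite symbol, plus a smoothing operator. The Toeplitz operator with the inverse symbol inverts $J$ modulo smoothing operators. This gives the Fredholm property and the smoothness of the kernel. Deforming the symbol linearly to the identity shows that the index is zero.

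Let $(h,\nu,\tau,\kappa)$ be a variation. By (3.1) the derivative of (3.2) is block triangular, with the following diagonal blocks, to be solved in this order:

$$(h_1,\tau)\mapsto 2\lambda_0^{-1}\operatorname{Re}zh_1-\tau,\qquad (h',\kappa)\mapsto(Jh'-\kappa,\ \Pi h'),\qquad \nu\mapsto\Big(P(\bar z\nu/\lambda_0),\ \int\nu\Big).$$

The first is bijective because $2\operatorname{Re}zh_1$ runs once through the elements of $W_{\mathbf R}$ of mean zero. The third is bijective because $P(\bar z\nu/\lambda_0)$ prescribes the real function $\nu/\lambda_0$ up to a constant, which $\int\nu$ then fixes.

The second has index zero. If $Jh'=\kappa\in K$, then $\kappa=0$, since the range of $J$ is orthogonal to $K$. So $h'\in K$, and $\Pi h'=0$ gives $h'=0$. Hence this block is bijective too. Q.E.D.

By the inverse function theorem there are $f_\xi,\lambda_\xi,\Phi(\xi)$ and $\kappa_\xi\in K$, depending smoothly on small $\xi\in K$ and reducing to $(x_0,0)$ at $\xi=0$, such that

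$$\Gamma(\cdot,f_\xi)=\Phi(\xi),\qquad P\big(\lambda_\xi\Gamma_{\bar w}(\cdot,f_\xi)\big)=\kappa_\xi,\qquad\int\lambda_\xi=1,\qquad\Pi f_\xi=\xi. \tag{3.3}$$

This defines $\Phi$. Its Taylor coefficients can be found successively by solving the linear system of Lemma 3.2. When $\mu\ge0$ we have $J\ge0$, so $K$ is the space named in the introduction.

So far this is a Lyapunov–Schmidt reduction, as in the splitting lemma of Gromoll and Meyer [8]. The main point is that it controls the nonsmooth functional $\gamma$ on a whole neighborhood in the supremum norm.

THEOREM 3.3. *In this setting suppose $\mu\ge0$. There is $c>0$ such that all $f\in\mathfrak A^N$ with $\|f\|_\infty$ small satisfy*

$$\gamma(f)\ge\Phi(\Pi f)+c\,\|f-f_{\Pi f}\|_2^2. \tag{3.4}$$

*Proof.* Put $\varepsilon=\|f\|_\infty$, $\xi=\Pi f$, $h=f-f_\xi$ and $\delta=\gamma(f)-\Phi(\xi)$. Then $f_\xi$, $h$ and $\lambda_\xi-\lambda_0$ are uniformly $O(\varepsilon)$, and $h\perp K$. We take $c\le1$, so we may assume $\delta\le\|h\|_2^2$.

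Let $\ell=2\operatorname{Re}\Gamma_w(\cdot,f_\xi)\cdot h$. Taylor's formula at $f_\xi$ and (3.3) give

$$\ell+q(h)\le\delta+C\varepsilon|h|^2,\qquad\int\ell\lambda_\xi=2\langle\kappa_\xi,h\rangle=0. \tag{3.5}$$

Since $\lambda_\xi$ is bounded above and away from zero, (3.5) implies $\int|\ell|\le C\|h\|_2^2$. Also $\|\ell\|_\infty\le C\varepsilon$, so $\|\ell\|_2^2\le C\varepsilon\|h\|_2^2$. By (3.1), $2\operatorname{Re}zh_1=\lambda_0\ell+O(\varepsilon|h|)$. Therefore

$$\|h_1\|_2=\sqrt2\,\|\operatorname{Re}zh_1\|_2\le C\sqrt\varepsilon\,\|h\|_2 .$$

Now integrate the inequality in (3.5) against $\lambda_\xi$ to obtain

$$\delta\ge\langle Jh',h'\rangle-C\sqrt\varepsilon\,\|h\|_2^2 .$$

A nonnegative selfadjoint Fredholm operator is coercive on the orthogonal complement of its kernel, and $h'\perp K$. For small $\varepsilon$ this gives $\delta\ge c\|h\|_2^2$. Q.E.D.

Thus $f_\xi$ is the unique minimizer of $\gamma$ near $0$ subject to $\Pi f=\xi$. In particular the germ of $\Phi$ does not depend on $s$.

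*Proof of Theorem* 1.2. Conditions (1)–(3) are necessary by Theorem 1.1, so assume them. Then $k=1$, the Levi form is positive definite by Proposition 2.4, and $f_0$ is smooth by Lemma 3.1. Pass to the normal form.

We have $\gamma(f_\xi)=\Phi(\xi)$, $f_\xi\to0$ as $\xi\to0$, and $f_\xi\neq0$ for $\xi\ne0$. So a (strict) local optimum gives a (strict) local minimum of $\Phi$. Conversely, if $\Phi\ge0$ near $0$, then (3.4) gives $\gamma\ge0$ near $0$. If that minimum is strict and $\gamma(f)=0$, then (3.4) gives first $\Pi f=0$ and then $f=0$. Q.E.D.

COROLLARY 3.4. *Assume the hypotheses of Theorem* 1.2 *and* (1)–(3).

(a) *If $f_0$ is a (strict) local optimum with respect to some $C^l$ norm, it is one with respect to the supremum norm.*

(b) *If $\Gamma$ is real analytic, then $f_0$ is a strict local optimum if and only if there are $c>0$ and $m$ with $\gamma(f_0+h)\ge\gamma(f_0)+c\|h\|_2^m$ whenever $\|h\|_\infty$ is small.*

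*Proof.* For (a) take $s>l$. Then $f_\xi\to0$ in $C^l$, so $\Phi$ has a (strict) local minimum.

For (b) take $s=1$. In normal form, the Taylor coefficients of order $n$ of $\Gamma$ in $w,\bar w$ have $C^1(\mathbf T)$ norm at most $C^{n+1}$. So $\mathcal F$ is real analytic near $x_0$, and hence $\Phi$ is real analytic. By Łojasiewicz's inequality [2], a nonnegative real analytic function with an isolated zero at $0$ is at least $c|\xi|^m$ nearby, for some $m\ge2$. Combine this with (3.4) and $\|f\|_2\le\|f-f_\xi\|_2+C|\xi|$. The converse is clear. Q.E.D.

REMARK. Condition (4) cannot be simplified. Let $\psi$ be any smooth function on $\mathbf R^{N-1}$ with $\psi(\xi)=O(|\xi|^3)$, and take $\Gamma=2\operatorname{Re}zw_1+|\operatorname{Im}w'|^2+\psi(\operatorname{Re}w')$. Then $K=\mathbf R^{N-1}$, $f_\xi=(0,\xi)$ and $\Phi=\psi$.

## 4. THE TEST FOR GENERIC $\Gamma$

*Proof of Theorem* 1.3. Call a smooth local optimum with nonvanishing $a$ *exceptional* if $k\ge2$, or if $k=1$ and $\mu=0$. By Theorem 1.1, Proposition 2.4 and Lemma 3.1, it suffices to show that the $\Gamma$ having an exceptional optimum form a meager set.

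Fix positive integers $k,m$ and a polynomial vector $g$ with coefficients in $\mathbf Q(i)$. A *witness* for $\Gamma$ is an exceptional optimum $f$ of index $k$ which satisfies

$$\|f\|_{C^2}\le m,\qquad|\Gamma_w(\cdot,f)|\ge1/m,\qquad\|f-g\|_\infty\le1/m,$$

and which minimizes $\gamma$ on the open ball of radius $2/m$ about $g$. Every exceptional optimum is a witness for one of these countably many triples. So it is enough to show that the set $\mathcal E$ of $\Gamma$ having a witness is nowhere dense.

Suppose that $\mathcal E$ is dense in a nonempty open set $\mathcal U$. Choose $\Gamma\in\mathcal E\cap\mathcal U$ with witness $f_0$, and put

$$\Gamma^*=\Gamma+\eta\,|w-f_0(z)|^2,$$

where $0<\eta<1/2$ is small enough that $\Gamma^*\in\mathcal U$. Let $\Gamma_n\in\mathcal E$ be any sequence tending to $\Gamma^*$, with witnesses $f_n$.

We first show that $f_n\to f_0$ in $C^1$. By the Arzelà–Ascoli theorem it suffices to identify each $C^1$ limit point $f_*$. For $\Gamma_n$ the function $f_n$ does at least as well as $f_0$. In the limit,

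$$\Gamma(\cdot,f_*)+\eta|f_*-f_0|^2\le\gamma(f_0). \tag{4.1}$$

So $f_*$ also minimizes $\gamma$ on the ball. Moreover $|\Gamma_w(\cdot,f_*)|\ge(1-2\eta)/m>0$. By Theorem 1.1, $\Gamma(\cdot,f_*)$ is identically $\gamma(f_0)$, and (4.1) gives $f_*=f_0$.

Now apply to all these functions the substitution which puts $(\Gamma,f_0)$ in the form (3.1). The gradients $a_n$ of $\Gamma_n$ along $f_n$ tend to $(z^k/\lambda_0,0)$ in $C^1$. For large $n$ the first entry $a_{n,1}$ therefore has winding number $k$, which is also the index of $a_n=\varphi_nG_n$. So $G_{n,1}$ is invertible in $\mathfrak A$, and we may take

$$\varphi_n=a_{n,1},\qquad G_n=(1,G_n'),\qquad\|G_n'\|_\infty\to0 .$$

Harmonic conjugation is bounded on $W^{1,2}$, so the weights $\lambda_n$ built from $\varphi_n$ tend to $\lambda_0$ in $W^{1,2}$.

*The case $k=1$.* The form $Q$ of $\Gamma$ is nonnegative on $\mathcal N$, so that of $\Gamma^*$ is at least $c\|h'\|_2^2$ there. The space $\mathcal N$ belonging to $f_n$ consists of the functions $(-G_n'\cdot h',h')$. The weights and the second derivatives converge uniformly. Hence $\mu>0$ at $f_n$ for large $n$, and $f_n$ is not exceptional. This is a contradiction.

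*The case $k\ge2$.* We enlarge the problem so that its index becomes 1. For any smooth $\Theta$ and any $f$ put

$$\hat\Theta(z,w)=\Theta(z,\bar z^{k-1}w_1,w'),\qquad\hat f=(z^{k-1}f_1,f').$$

Then $\hat\Gamma^*$ has the form (3.1) with index 1. Its Levi form is positive definite, since that of $\Gamma$ is semidefinite by Proposition 2.4. Its operator $J$ is $J_0+\eta J_1$, with $J_0$ selfadjoint and $J_1$ positive definite. The kernels for distinct $\eta$ are orthogonal with respect to $\langle J_1\cdot,\cdot\rangle$, so only countably many are nonzero. We may thus suppose that $\eta$ was chosen with $K=0$.

Take $s=1$. By Lemma 3.2 and the implicit function theorem with parameters, for each $\Theta$ near $\Gamma^*$ the equation $\mathcal F=0$ formed with $\hat\Theta$ has a unique solution $x(\Theta)$ in a fixed neighborhood of $x_0$. It depends continuously on $\Theta$. Let $\beta(\Theta)$ be the value at $z=0$ of the first entry of its $W_+^N$ component.

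By (2.1) the entries of $\lambda_na_n$ lie in $z^kH^2$. Hence $\lambda_n$ is a multiplier for $\hat\Gamma_n$ at $\hat f_n$, and $\hat f_n$ flattens $\hat\Gamma_n$. For large $n$, uniqueness shows that $x(\Gamma_n)$ has the components $\hat f_n,\lambda_n$. So $\beta(\Gamma_n)=0$. The sequence was arbitrary, so $\beta$ vanishes on $\mathcal E$ near $\Gamma^*$. By density it vanishes on a whole neighborhood of $\Gamma^*$.

But define $\Theta_t$ by $\hat\Theta_t(z,w)=\hat\Gamma^*(z,w_1-t,w')$. For small $t$ we have $x(\Theta_t)=((t,0),\lambda_0,0)$, so $\beta(\Theta_t)=t$. This contradiction completes the proof. Q.E.D.

## 5. LIMITS OF THE TEST

We first show that Corollary 3.4(a) fails at index 2. No family $f_\xi$ which is continuous in $C^4$ can then satisfy (3.4) with $\Phi(\xi)=\gamma(f_\xi)$.

PROPOSITION 5.1. *Let $N=2$ and $\Gamma=2\operatorname{Re}z^2w_1+R(z,w_2)$, where*

$$R(z,w)=(\operatorname{Im}w)^2-\operatorname{Re}\big[(1+2z)w^4+8zw^6-zw^7\big].$$

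*Then $f_0=0$ satisfies* (1)–(3) *with index $2$ and a positive definite Levi form. It is a strict local optimum for the $C^4$ norm, but it is not a local optimum.*

*Proof.* The first assertion is clear. For $h=\sum c_jz^j\in\mathfrak A$ put

$$r=|c_0|,\qquad b=\operatorname{Im}c_0,\qquad d=2ib-4\bar c_0^{\,3},\qquad\Delta^2=\sum_{j\ge1}|c_j-c_{j+1}|^2 .$$

By Parseval's identity $\int|1-z|^2(\operatorname{Im}h)^2=\frac12\Delta^2+\frac12|c_1-2ib|^2$. The other terms of $R$ contribute $\operatorname{Re}(4c_0^3c_1+8c_0^6-c_0^7)$. Completing the square,

$$\int|1-z|^2R(z,h)=\tfrac12\Delta^2+\tfrac12|c_1-d|^2-8b\operatorname{Im}c_0^3-16(\operatorname{Im}c_0^3)^2-\operatorname{Re}c_0^7. \tag{5.1}$$

Suppose $\gamma(g,h)\le0$ with $\|h\|_{C^4}$ small. Since $\int|1-z|^2z^2g=0$, the quantity (5.1) is at most $0$. We have $|\operatorname{Im}c_0^3|\le3r^2|b|$. Looking at $\operatorname{Im}d$ gives $|b|\le|d|$, and then $r^3\le|d|$. Thus

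$$\Delta^2+|c_1-d|^2\le C(r^2b^2+r^7)\le Cr|d|^2 .$$

It follows that $|d|\le2|c_1|$ and $\Delta^2\le C|c_1|^{7/3}$.

On the other hand $|c_n|\le n^{-4}$, so $|c_1|\le\sqrt n\,\Delta+n^{-4}$ for all $n\ge1$. If $c_1\neq0$, the choice $n=\lceil(2/|c_1|)^{1/4}\rceil$ gives $\Delta^2\ge c|c_1|^{9/4}$. For small $c_1$ the two estimates are incompatible. So $c_1=d=r=\Delta=0$, that is, $h=0$. Then $\operatorname{Re}z^2g\le0$ has mean zero, and $g=0$.

Now for small $t>0$ take

$$h=t-\frac{4t^3z}{1-(1-t^{3/2})z}.$$

Here $b=0$, $c_1=d$, $\Delta^2=O(t^{15/2})$ and $\sum|c_j|=O(t)$. The Fourier coefficients $m_j$ of $R(z,h)$ are real, with $m_{-j}=m_j$ and $\sum|m_j|=O(t^2)$. Direct integration and (5.1) give

$$m_0=-t^4+O(t^{9/2}),\qquad 2(m_0-m_1)=-t^7+O(t^{15/2}).$$

Hence $\rho=m_1/m_0$ satisfies $1-\rho\sim t^3/2$. Put $g=\sum_{j\ge2}(m_0\rho^j-m_j)z^{j-2}$. Then $\|g\|_\infty=O(t)$, and

$$\Gamma(z,g,h)=m_0\sum_{j\in\mathbf Z}\rho^{|j|}z^j=m_0\frac{1-\rho^2}{|1-\rho z|^2}<0 .$$

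So $0$ is not a local optimum. Q.E.D.

Finally we keep index 1 and allow the Levi form to be singular. We use a theorem of Denef [5]: *no algorithm decides whether a polynomial equation $F(T;X_1,\dots,X_n)=0$ with coefficients in $\mathbf Z[T]$ has a solution in the field $\mathbf R(T)$.*

THEOREM 5.2. *No algorithm decides, given $N$ and a polynomial $\Gamma$ with integer coefficients in the real and imaginary parts of $z,w_1,\dots,w_N$, whether $0$ is a strict local optimum. This remains so if $0$ is known to be a global optimum with $a=(z,0,\dots,0)$.*

*Proof.* Let $F$ have total degree $D$. Substitute $T=i(1+z)/(1-z)$, which is real on $\mathbf T\setminus\{1\}$. For $\zeta=(x_1,\dots,x_n,y,b,c,r)\in\mathfrak A^{n+4}$ consider the following equations on $\mathbf T$:

$$|b|^2=1,\quad x_j=b\bar x_j,\quad y=b\bar y,\quad4|c|^2=1,\quad y=1+(z-c)r,\quad(1-z)^Dy^DF(T;x/y)=0. \tag{5.2}$$

They have the form $E_j(z,\zeta,\bar\zeta)=0$, with polynomials $E_j$ over $\mathbf Z[i]$.

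In any solution $b$ is a finite Blaschke product, so $x_j$ and $y$ are rational by reflection. By Rouché's theorem $z-c$ has a zero in the disk, so $y\not\equiv0$. The rational functions $x_j/y$ are real on $\mathbf T$. They therefore lie in $\mathbf R(T)$, and they solve $F=0$.

Conversely, let $X_j=p_j/p_0$ solve $F=0$, with real polynomials $p_j$ of degree at most $m$. Put

$$x_j=\alpha(1-z)^mp_j(T),\qquad y=\alpha(1-z)^mp_0(T),\qquad b=(\alpha/\bar\alpha)(-z)^m .$$

Choose the constants $c$ and $\alpha$ so that $|c|=1/2$ and $y(c)=1$, and put $r=(y-1)/(z-c)$. This is a solution $\zeta^0$ of (5.2) in polynomials.

Take $M$ larger than the degrees of the $E_j$. In the variables $w=(w_1,t,s,\zeta)\in\mathbf C^{n+7}$ define the polynomial

$$\Gamma=2\operatorname{Re}zw_1+\big|\,t-|s|^2-|\zeta|^2\big|^2+\sum_j\big|t^ME_j(z,\zeta/t,\bar\zeta/t)\big|^2 .$$

At $0$ we have $a=(z,0,\dots,0)$. Integration shows that $\gamma\ge0=\gamma(0)$, with equality exactly when $w_1$ and all the squared terms vanish on $\mathbf T$. In that case $t$ is analytic and nonnegative on $\mathbf T$, so it is constant. If $t=0$, all the entries vanish. If $t>0$, then $\zeta/t$ solves (5.2).

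So if $F=0$ has no solution in $\mathbf R(T)$, then $0$ is the only global optimum. If it has one, take $t>0$ small, $w_1=0$ and $\zeta=t\zeta^0$. By the Fejér–Riesz theorem there is a polynomial $s$ with $|s|^2=t-t^2|\zeta^0|^2$ on $\mathbf T$. These are nonzero optima which tend to $0$ with $t$.

Hence $0$ is a strict local optimum exactly when $F=0$ has no solution in $\mathbf R(T)$, and Denef's theorem applies. Q.E.D.
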